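# Explaining approximate correlated equilibria by perturbed games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether play that is almost a correlated equilibrium must be close to an exact correlated equilibrium of a nearby game, and we determine the optimal rate. Play with swap regret $\varepsilon$ is within $O(\varepsilon^{1/(K+1)})$ of such an explanation, where $K$ is the length of the longest alternating chain of action eliminations that the action sets allow. The exponent is optimal for any number of players and actions; for $m\times m$ games it is $1/(2m-1)$. If instead every recommendation is $\varepsilon$-optimal conditional on being received, the rate is $O(\varepsilon^{1/4})$, with a constant polynomial in the numbers of players and actions. This exponent is optimal for all game sizes from $3\times 2$ upward.

## 1 Introduction

An observer who infers payoffs from behavior must allow for the data not fitting exactly. Ziani, Chandrasekaran and Ligett [19] place the discrepancy in the payoffs: each observation is an *exact* correlated equilibrium of a small perturbation of the underlying game. They note that empirical frequencies form only approximate equilibria, and that their convex programs can be adapted to these.

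Relaxing the equilibrium constraints preserves tractability, but it may change what the consistent set means. If the observed play has small regret in a game, is there a nearby game with an exact equilibrium near the observed play? For Nash equilibrium the answer follows from a standard rounding argument. For correlated equilibrium there is an obstacle. All the players' conditional beliefs come from one joint distribution, so repairing the incentives of one player disturbs those of the others.

We measure the size of the smallest repair. Following numerical analysis, we call it the *backward error* of the observation.

### 1.1 Summary of results

We consider $n$ players with payoffs in $[0,1]$. Player $p$ has $m_p\ge2$ actions, and $m=\max_p m_p$. Let $K$ be the greatest length of a sequence of players in which each $p$ appears at most $m_p-1$ times and nobody appears twice in a row.

Our first result (Theorem 1) concerns swap regret, which averages over recommendations and is the guarantee supplied by learning algorithms. Suppose the observer may change payoffs by $\delta$ and the distribution by $\eta$. The largest regret that can always be explained is then of order $\eta\delta^K$. The matching lower bound uses only games in which all players have the same payoffs.

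Our second result (Theorem 2) concerns interim regret, the largest gain from disobeying a recommendation conditional on receiving it. Here the exponent does not depend on the size of the game. For fixed action sets, the worst-case backward errors are as follows.

| | swap regret $\varepsilon$ | interim regret $\varepsilon$ |
|---|---|---|
| independent play (known) | $O(\varepsilon^{1/2})$ | $O(\varepsilon)$ |
| correlated play (this paper) | $\Theta(\varepsilon^{1/(K+1)})$ | $\Theta(\varepsilon^{1/4})$, from size $3\times2$ upward |

The distribution must be allowed to move. Otherwise, play with arbitrarily small regret can require a payoff change of $1/2$ (Example 1). Section 5 translates the theorems into inclusions between consistent sets.

We determine the exponents exactly, but do not claim that the constants are optimal. The proof of Theorem 2 is an explicit construction. The proof of Theorem 1 is an existence argument.

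### 1.2 Related work

Regret is used to measure fit by Waugh, Ziebart and Bagnell [18] and by Nekipelov, Syrgkanis and Tardos [16], whereas [19] uses payoff perturbations. Barbara, Poiani, Bernasconi and Celli [2] give optimal rates for estimating the payoffs consistent with sampled Nash play. In their setting, the consistent set is Lipschitz in the strategies as long as the supports do not change. Example 1 shows that this fails for correlated play, even with full support.

For independent play, an $\varepsilon$-Nash equilibrium can be rounded to a nearby $O(\sqrt\varepsilon)$-well-supported one [5, 6], and a well-supported equilibrium is an exact equilibrium of a nearby game (see [1]). Mailath, Postlewaite and Samuelson [14] study the analogous relation in multistage games. Jackson, Rodriguez-Barraquer and Tan [11] study the opposite direction, from exact equilibria to approximate equilibria of perturbed games.

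We know of no earlier treatment of the question for correlated equilibrium. Two general tools apply to it.

- For a fixed game, Hoffman's bound [10] is linear in $\varepsilon$. Its constant depends on the payoffs, which the observer does not know, and is unbounded over games of a given size.
- The pairs consisting of a game and one of its equilibria solve a polynomial system, so effective Łojasiewicz inequalities such as [13] give uniform Hölder bounds. Their exponents are exponentially small in the number of variables and constraints. For $m\times m$ games this gives an exponent $2^{-\Theta(m^2)}$, where the true value is $1/(2m-1)$.

Our proofs draw on several earlier ideas. Treating deviations as Markov chains and passing to stationary distributions is the method of Hart and Schmeidler [9] and of Myerson's dual reduction [15]. We use a version that equilibrates only the fast part of each chain, built from the forest matrices of Chebotarev and Agaev [4]. Deriving a distance bound from a slope bound follows Brøndsted and Rockafellar [3] and Ekeland [8]. Our lower bound for swap regret is an infection argument in the style of Rubinstein [17] and Kajii and Morris [12].

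The closest antecedent of Theorem 2 is the work of Draisma, Hoyer and Portakal [7] on the dimension of generic equilibrium polytopes. Starting from an exact equilibrium that is not a product, they observe that two players have nonconstant beliefs, and make the incentive constraints strict through a sequence of arbitrarily small perturbations. Section 4 follows the same outline. It starts from an approximate equilibrium and separates all actions in one quantitative step, which keeps the exponent independent of the size of the game.

## 2 Model and setting

### 2.1 Players' behavior

There are $n\ge2$ players with action sets $\mathcal A_p$, and $\mathcal A=\prod_p\mathcal A_p$. A game is a tuple $G=(G_p)$ of real functions on $\mathcal A$. It is *normalized* if all payoffs lie in $[0,1]$. We write $\|G\|_\infty=\max_{p,a}|G_p(a)|$ and $\langle e,f\rangle=\sum_a e(a)f(a)$.

For a distribution $e$ on $\mathcal A$, let $e_p$ and $e_{-p}$ be its marginals on $\mathcal A_p$ and $\mathcal A_{-p}$, and let $U_p$ be the support of $e_p$. For $a\in U_p$, the *belief* $\mu_p^a$ is the conditional distribution of the other players' actions given that $p$ is recommended $a$.

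A stochastic matrix $P$ on $\mathcal A_p$ describes a deviation by player $p$. It acts on functions by $(Pf)(a)=\sum_bP(a_p,b)f(b,a_{-p})$, and on signed measures by $\langle eP,f\rangle=\langle e,Pf\rangle$. The second action preserves distributions and does not increase $\|\cdot\|_1$. Matrices belonging to different players commute.

**Definition 1.** The *swap regret* of $e$ in $G$ is $r(G,e)=\sum_p r_p(G,e)$, where
$$r_p(G,e)=\max_P\ \langle e,(P-I)G_p\rangle$$
and $P$ ranges over stochastic matrices on $\mathcal A_p$. The *interim regret* is
$$r^{\rm int}(G,e)=\max_p\ \max_{a\in U_p,\ b\in\mathcal A_p}\langle\mu_p^a,\ G_p(b,\cdot)-G_p(a,\cdot)\rangle .$$
Each vanishes exactly on the set $\mathrm{CE}(G)$ of correlated equilibria.

A multiset can be ordered without equal neighbors exactly when its largest multiplicity exceeds the sum of the others by at most one. So, with $M=\sum_p(m_p-1)$,
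$$K=\min\{M,\ 2(M-m+1)+1\}\ge2 .$$
Thus $K=2m-2$ for $m\times m$ games, $K=2m_1-1$ for $m_1\times m_2$ games with $m_1<m_2$, and $K=n$ when everyone has two actions.

### 2.2 Explanations of observed play

**Definition 2.** A *$(\delta,\eta)$-explanation* of $(G,e)$ is a game $G'$ together with $e'\in\mathrm{CE}(G')$ such that $\|G'-G\|_\infty\le\delta$ and $\|e'-e\|_1\le\eta$. The *backward error* $B(G,e)$ is the least $\delta$ for which a $(\delta,\delta)$-explanation exists.

A constant game explains every distribution, so $B(G,e)\le1/2$ for normalized $G$. With $\eta=0$, this trivial explanation may be the best one.

**Example 1.** Let $G$ be matching pennies: $G_1(i,j)=\mathbf 1[i=j]$ and $G_2=1-G_1$. View $e$ as a $2\times2$ matrix, and suppose that $\det e>0$ and $e\in\mathrm{CE}(G')$. Row 1 is more likely given column 1 than given column 2. Player 2's incentive constraints therefore force $c(1)\ge c(2)$, where $c(i)=G'_2(i,1)-G'_2(i,2)$. In $G$ these differences are $-1$ and $1$, so $\|G'-G\|_\infty\ge1/2$. If $\det e<0$, the same argument applies to player 1.

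Now let $e$ be the empirical distribution of $N$ samples from the uniform equilibrium. Then $\sqrt N\det e$ has a nondegenerate normal limit. With probability tending to one, $e$ is an equilibrium of no game at distance less than $1/2$ from the game that generated it.

## 3 Explaining play with small swap regret

**Theorem 1.** Fix the action sets.

(a) Let $G$ be normalized, $0<\delta\le1$ and $\eta>0$. If
$$r(G,e)\le\eta\Big(\frac{\delta}{36nK}\Big)^K,$$
then $(G,e)$ has a $(\delta,\eta)$-explanation.

(b) For all $0<\delta\le1/(24K)$ and $0<\eta\le1/2$, there are a normalized game $G$ with identical payoffs and a distribution $e$ such that $r(G,e)\le\eta(12\delta)^K$ and $(G,e)$ has no $(\delta,\eta)$-explanation.

Taking $\delta=\eta$ in (a) gives, for every normalized game,
$$B(G,e)\le36nK\,r(G,e)^{1/(K+1)} .$$
By (b), for every $0<\varepsilon\le(2K)^{-(K+1)}$, some pair has $r\le\varepsilon$ and $B\ge\varepsilon^{1/(K+1)}/12$.

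To prove (a), we show that positive regret can always be reduced at a definite rate by moving the game and the distribution together.

### 3.1 The time scales of a deviation

We use the following published result.

**Lemma 1** (Chebotarev and Agaev [4, Propositions 1, 4 and 6]). Let $P$ be a stochastic matrix on $N$ states. There are an integer $0\le d\le N-1$, positive numbers $\lambda_1,\dots,\lambda_d$, and stochastic matrices $J_0=I,J_1,\dots,J_d$, each a polynomial in $P$, such that
$$(I-P)J_k=\lambda_{k+1}(I-J_{k+1})\qquad(0\le k\le d),\tag{1}$$
with the conventions $\lambda_{d+1}=0$ and $J_{d+1}=I$.

To match the notation of [4], put $L=I-P$, $\det(I+zL)=\sum_k\sigma_kz^k$ and $\operatorname{adj}(I+zL)=\sum_kQ_kz^k$. The matrix-forest theorem shows that $Q_k$ is nonnegative with row sums $\sigma_k$, and comparing coefficients gives $LQ_k=\sigma_{k+1}I-Q_{k+1}$. One takes $d$ to be the degree of the determinant, $J_k=Q_k/\sigma_k$ and $\lambda_k=\sigma_k/\sigma_{k-1}$.

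Informally, the $\lambda_k$ are the rates at which the chain relaxes, and $J_k$ equilibrates its $k$ fastest modes.

### 3.2 How fast can regret be reduced?

In the next lemma, $u$ bounds the sensitivity of the regret to the payoffs, and $v$ bounds its sensitivity to the distribution.

**Lemma 2.** Let $G$ have payoffs in $[-1,2]$. For each $p$, let $P_p$ attain $r_p(G,e)$, and put $g=\sum_p(P_p-I)G_p$. Suppose $u,v\ge0$ satisfy
$$\sum_p\|e-eP_p\|_1\le u,\qquad \langle e-e',g\rangle\le v\|e-e'\|_1\quad\text{for every distribution }e'.$$
Then $r(G,e)^K\le(12nu)^Kv$.

*Proof.* Write $r=r(G,e)$, $r_p=r_p(G,e)$ and $u_p=\|e-eP_p\|_1$. We may assume $r>0$. Since $r=\sum_p\langle eP_p-e,G_p\rangle\le2u$, the number $\theta=r/(12nu)$ lies in $(0,1]$. Apply Lemma 1 to each $P_p$, obtaining $d_p\le m_p-1$, rates $\lambda^p_k$ and matrices $J^p_k$.

*Choosing the fast modes.* We claim there are integers $0\le k_p\le d_p$ such that, for all $p$:

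1. $\lambda^p_{k_p+1}\le1/2$;
2. $\lambda^p_{k_p+1}\le\theta\lambda^q_{k_q}$ whenever $q\ne p$ and $k_q\ge1$;
3. $\lambda^p_{k_p}\ge\theta^{K-1}/2$ whenever $k_p\ge1$.

Start with all $k_p=0$. While some $p$ violates condition 1 or 2, *admit* the pair $(p,k_p+1)$ and increase $k_p$ by one. A violation implies $\lambda^p_{k_p+1}>0$, so $k_p$ never exceeds $d_p$ and the process stops. Conditions 1 and 2 then hold.

If a pair was admitted because of condition 2, call the pair $(q,k_q)$ responsible its parent. Starting from any admitted pair and following parents, we reach a pair whose rate exceeds $1/2$. The pairs in this chain are distinct, because parents are admitted earlier. Consecutive pairs belong to different players, and player $p$ owns at most $m_p-1$ pairs. So the chain has at most $K$ members. Each rate exceeds $\theta$ times that of its parent, which gives condition 3.

*Equilibrating them.* Put
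$$e'=e\prod_qJ^q_{k_q},\qquad e^{(p)}=e\prod_{q\ne p}J^q_{k_q}.$$
If $k_q\ge1$, then (1) gives $e-eJ^q_{k_q}=(e-eP_q)J^q_{k_q-1}/\lambda^q_{k_q}$, which has norm at most $u_q/\lambda^q_{k_q}$. Telescoping over the players and using condition 3, we get
$$\|e-e'\|_1\le2u\theta^{1-K},\qquad \|e-e^{(p)}\|_1\le\sum_{q\ne p,\ k_q\ge1}\frac{u_q}{\lambda^q_{k_q}} .$$

Next, $J^p_{k_p+1}$ is itself a deviation available to player $p$, so it gains at most $r_p$ under $e$. By (1) and conditions 1 and 2,
$$\begin{aligned}\langle e',(P_p-I)G_p\rangle&=\lambda^p_{k_p+1}\,\big\langle e^{(p)},(J^p_{k_p+1}-I)G_p\big\rangle\\&\le\lambda^p_{k_p+1}\big(r_p+3\|e-e^{(p)}\|_1\big)\ \le\ r_p/2+3\theta u .\end{aligned}$$
Summing over $p$,
$$r=\langle e-e',g\rangle+\langle e',g\rangle\le2uv\theta^{1-K}+r/2+3n\theta u .$$
The last term equals $r/4$. Hence $r\le8uv(12nu/r)^{K-1}$, and the lemma follows. ∎

### 3.3 Reaching an exact equilibrium

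*Proof of Theorem 1(a).* Let $\varepsilon=r(G,e)$, which we may assume positive. Over all games $G'$ and distributions $e'$, minimize the continuous, coercive function
$$F(G',e')=r(G',e')^{\frac1{K+1}}+\varepsilon^{\frac1{K+1}}\Big(\frac{\|G'-G\|_\infty}{\delta}+\frac{\|e'-e\|_1}{\eta}\Big).$$
Let $(\hat G,\hat e)$ be a minimizer. Comparison with $(G,e)$ gives $\|\hat G-G\|_\infty\le\delta$ and $\|\hat e-e\|_1\le\eta$. In particular, $\hat G$ has payoffs in $[-1,2]$. It remains to show that $\hat r=r(\hat G,\hat e)$ is zero. Suppose it is not, and put
$$\Lambda=(K+1)\,\varepsilon^{\frac1{K+1}}\,\hat r^{\frac K{K+1}} .$$

Let $\mathcal P$ be the polytope of tuples $P=(P_p)$ of optimal deviations at $(\hat G,\hat e)$, and let $g_P=\sum_p(P_p-I)\hat G_p$. For a game $D$ with $\|D\|_\infty\le1$ and a distribution $e'$, define
$$\Psi(P;D,e')=\sum_p\langle\hat eP_p-\hat e,D_p\rangle+\langle e'-\hat e,g_P\rangle+\Lambda\Big(\frac{\|D\|_\infty}\delta+\frac{\|e'-\hat e\|_1}\eta\Big).$$

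The regret is a maximum of finitely many polynomials, one for each tuple of deterministic deviations. Its right derivative at $s=0$ along $(\hat G+sD,\ \hat e+s(e'-\hat e))$ is therefore the maximum over $\mathcal P$ of the first two terms of $\Psi$. Minimality of $F$ and the triangle inequality give $\max_{P\in\mathcal P}\Psi(P;D,e')\ge0$ for every $(D,e')$.

The function $\Psi$ is continuous, affine in $P$ and convex in $(D,e')$, and both domains are compact and convex. By the minimax theorem, a single $P\in\mathcal P$ satisfies $\Psi(P;D,e')\ge0$ for all $(D,e')$.

Taking $e'=\hat e$ and $D_p=\operatorname{sign}(\hat e-\hat eP_p)$ gives the first hypothesis of Lemma 2 with $u=\Lambda/\delta$. Taking $D=0$ gives the second with $v=\Lambda/\eta$. Therefore
$$\hat r^K\le\frac{(12n)^K\Lambda^{K+1}}{\delta^K\eta}=\frac{(12n)^K(K+1)^{K+1}\,\varepsilon}{\delta^K\eta}\ \hat r^K .$$
For $K\ge2$ we have $(K+1)^{K+1}<3(K+1)K^K\le(3K)^K$. So the hypothesis on $\varepsilon$ makes the last fraction less than one, a contradiction. ∎

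### 3.4 The exponent is optimal

*Proof of Theorem 1(b).* Identify $\mathcal A_p$ with $\{0,\dots,m_p-1\}$, and take a sequence $p_1,\dots,p_K$ as in the definition of $K$. Let $a^0=(0,\dots,0)$, and obtain $a^t$ from $a^{t-1}$ by raising the action of $p_t$ by one. Call this move *step $t$*, and call $\{a^0,\dots,a^K\}$ the *path*. With $\theta=3\delta\le1/(8K)$, give every player the payoff
$$\Phi(a)=\tfrac12\,\mathbf 1[a\text{ is on the path}]+\theta\sum_p\min\{a_p,a^K_p\}\ \in[0,1].$$
Let $e(a^t)=\eta(4\theta)^{K-1-t}$ for $0\le t<K$. These masses sum to at most $4\eta/3<1$. Put the remaining mass on $a^K$.

*The regret is small.* A unilateral deviation that leaves the path loses at least $1/4$. Since consecutive steps belong to different players, the only profitable unilateral deviations from path profiles are the steps themselves, and each gains $\theta$.

Suppose step $t\ge2$ changes action $b$ of player $p_t$ to $b+1$. As $p_{t-1}\ne p_t$, this player is also recommended $b$ at $a^{t-2}$, and there the same change leaves the path. The expected loss is at least $e(a^{t-2})/4=\theta e(a^{t-1})$, which cancels the expected gain. Only step 1 contributes to the regret, so
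$$r(G,e)\le\theta e(a^0)\le\eta(12\delta)^K .$$

*There is no explanation.* Let $\|G'-G\|_\infty\le\delta$ and $e'\in\mathrm{CE}(G')$. We show by induction on $t$ that $e'$ is supported on the profiles $a\ge a^t$, in the coordinatewise order. This is trivial for $t=0$.

Let $b=a^{t-1}_{p_t}$, and consider $a\ge a^{t-1}$ with $a_{p_t}=b$. Changing $b$ to $b+1$ raises the second term of $\Phi$ by $\theta$. It does not lower the first term, because if $a$ is on the path then $a=a^{t-1}$. So in $G'$ the change gains at least $\theta-2\delta>0$ at every such profile. Hence $e'$ never recommends $b$ to $p_t$, which completes the induction.

In particular $e'(a^{K-1})=0$, while $e(a^{K-1})=\eta$. Thus $\|e-e'\|_1\ge2\eta>\eta$. ∎

## 4 Small interim regret: does the size of the game still matter?

The last construction rests on one very rare recommendation that its recipient would prefer to disobey. Small interim regret excludes this. Example 1 shows that the distribution may still have to move, but the exponent no longer deteriorates with the size of the game.

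**Theorem 2.**

(a) For every normalized game $G$ and every distribution $e$,
$$B(G,e)\le14\,\big(n^3m^5\,r^{\rm int}(G,e)\big)^{1/4}.$$

(b) Fix any action sets with $m\ge3$. For every $0<\varepsilon\le10^{-4}$, there are a normalized $G$ and a distribution $e$ with $r^{\rm int}(G,e)\le\varepsilon$ and $B(G,e)\ge\varepsilon^{1/4}/90$.

For part (a), write $\varepsilon=r^{\rm int}(G,e)$ and define $\delta$ by
$$\varepsilon=\frac{\delta^4}{56\,n^3m^5}.\tag{2}$$
Since $5\cdot56^{1/4}<14$, it suffices to find a $(5\delta,5\delta)$-explanation. We may assume $0<\delta\le1$. Let $\bar e=\bigotimes_pe_p$, and let $\kappa=\|e-\bar e\|_1$ measure the correlation in the observed play.

### 4.1 Weak and strong correlation

Weak correlation can be discarded.

**Lemma 3.** If $\kappa\le\delta^2/n$, then $(G,e)$ has a $(5\delta,5\delta)$-explanation.

*Proof.* See Appendix A. ∎

Stronger correlation lets us split the actions of each of two players into groups with different beliefs.

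**Lemma 4.** Suppose $\kappa>0$. For at least two players $h$, there are a set $C_h\subset U_h$, a number $\gamma_h\in(0,1]$ and a function $\zeta_h:\mathcal A_{-h}\to[-1,1]$ such that
$$\langle\mu_h^a,\zeta_h\rangle\ge\frac{\gamma_h}2\quad(a\in C_h),\qquad\langle\mu_h^a,\zeta_h\rangle\le-\frac{\gamma_h}2\quad(a\in U_h\setminus C_h),$$
and $\gamma_h\pi_h(1-\pi_h)\ge\kappa/(2nm^2)$, where $\pi_h=e_h(C_h)$.

*Proof.* See Appendix B. ∎

### 4.2 Making all incentives strict at once

We first use a small payoff change to give these two players a strict incentive to stay within their recommended group. That slack lets us correlate each player's recommendation with the group of another player. The new correlation then makes every recommendation strictly optimal.

*Proof of Theorem 2(a).* By Lemma 3 we may assume $\kappa>\delta^2/n$. Number the players so that Lemma 4 applies to players 1 and 2. For $h=1,2$, put
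$$y_h(a)=\gamma_h\big(\mathbf 1[a\in C_h]-\pi_h\big),$$
which has mean zero under $e_h$. For $p\ge3$, put $y_p=0$, $\zeta_p=0$ and $C_p=\emptyset$.

Assign each player a partner by $h(1)=2$ and $h(p)=1$ for $p\ge2$. On $\mathcal A_{-p}$, define a function $\chi_p$ and a signed measure $w_p$ by
$$\chi_p(a_{-p})=\mathbf 1[a_{h(p)}\in C_{h(p)}],\qquad w_p(a_{-p})=\tfrac1n\,y_{h(p)}(a_{h(p)})\,\bar e_{-p}(a_{-p}).$$
The measure $w_p$ has total mass zero and $\|w_p\|_1\le1/4$. By Lemma 4, with $h=h(p)$,
$$\langle w_p,\chi_p\rangle=\frac{\gamma_h\pi_h(1-\pi_h)}n\ \ge\ W:=\frac{\delta^2}{2n^3m^2}.$$

*Step 1: separating the payoffs.* Fix $p$. List $U_p$ as $a_1,\dots,a_k$ so that $\ell_i=\langle\mu_p^{a_i},\chi_p\rangle$ is nondecreasing. For numbers $s_j\in[0,\delta/m]$ to be chosen, set
$$H_p(a_i,\cdot)=G_p(a_i,\cdot)+\delta\,\mathbf 1[a_i\in C_p]\,\zeta_p+\sum_{j\le i}s_j(\chi_p-\ell_j).$$
This changes payoffs by at most $2\delta$, so $|H_p|\le3$.

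Under the belief $\mu_p^{a_i}$, the function $\chi_p-\ell_j$ has nonnegative mean for $j\le i$ and nonpositive mean for $j>i$. The last sum therefore adds nothing to the gain from any deviation within $U_p$. The middle term penalizes a deviation across the two groups by at least $\delta\gamma_p/2$. Hence, for $a,b\in U_p$,
$$\langle\mu_p^a,H_p(b,\cdot)-H_p(a,\cdot)\rangle\le\varepsilon-\tfrac\delta2\,|y_p(a)-y_p(b)| .\tag{3}$$

Let $f_p(a)=\langle w_p,H_p(a,\cdot)\rangle$, so that $|f_p|\le3/4$. As $s_i$ ranges over $[0,\delta/m]$, the value $f_p(a_i)$ sweeps an interval of length at least $\delta W/m$, and the earlier values do not change. Put $\Gamma=\delta W/(2m^2)$. The $\Gamma$-neighborhoods of the earlier values have total length less than $\delta W/m$. We can thus choose $s_1,s_2,\dots$ in turn so that the values of $f_p$ are pairwise at least $\Gamma$ apart.

*Step 2: separating the beliefs.* Relist $U_p$ as $b_1,\dots,b_k$ in increasing order of $f_p$. Let $x_p(b_i)$ be $i/m$ minus the constant that gives $x_p$ mean zero under $e_p$. Then $|x_p|\le1$. On $\prod_pU_p$, define
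$$\nu(a)=\Big(1+\frac1n\sum_px_p(a_p)\,y_{h(p)}(a_{h(p)})\Big)\bar e(a)\ \ge0 .$$
Each summand is a product of mean-zero functions of two different players. So $\nu$ is a distribution with the same one-player marginals as $e$. Put
$$t=\delta/7,\qquad e'=(1-t)e+t\nu .$$
Then $\|e'-e\|_1\le\delta$.

Under $e'$, the belief of player $p$ at $a\in U_p$ is $(1-t)\mu_p^a+t\nu_p^a$, where $\nu_p^a$ is the belief under $\nu$. Sorting the terms of $\nu$ by their dependence on $a$ gives
$$\nu_p^a=\rho_p+y_p(a)\,\tau_p+x_p(a)\,w_p .$$
Here $\rho_p$ and $\tau_p=\frac1n\sum_{q:\,h(q)=p}x_q\,\bar e_{-p}$ are signed measures on $\mathcal A_{-p}$ that do not depend on $a$. We have $\|\tau_p\|_1\le1$, and $\|\rho_p+y_p(a)\tau_p\|_1\le1+\|w_p\|_1\le5/4$.

*Step 3: adding a constant to each action.* We use the standard payment rule for a monotone allocation. Define
$$\phi_p(b_j)=\sum_{i=2}^j\frac{x_p(b_{i-1})+x_p(b_i)}2\,\big(f_p(b_i)-f_p(b_{i-1})\big),$$
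so that $|\phi_p|\le3/2$. The midpoint in the $i$th term is at least $x_p(b_j)+\frac1{2m}$ when $i>j$, and at most $x_p(b_j)-\frac1{2m}$ when $i\le j$. Summing over the terms between two distinct actions $a,b\in U_p$ gives
$$x_p(a)\big(f_p(b)-f_p(a)\big)-\phi_p(b)+\phi_p(a)\le-\frac\Gamma{2m}.\tag{4}$$
Finally, set
$$G'_p(a,\cdot)=\begin{cases}H_p(a,\cdot)-t\,\langle\rho_p+y_p(a)\tau_p,\ H_p(a,\cdot)\rangle-t\,\phi_p(a),&a\in U_p,\\ G_p(a,\cdot)-4\delta,&a\notin U_p.\end{cases}$$
For $a\in U_p$, the total change from $G_p$ is at most $2\delta+t(15/4+3/2)\le3\delta$. So $\|G'-G\|_\infty\le4\delta$.

*Verification.* Consider player $p$ in $G'$, recommended $a\in U_p$ under $e'$. Deviating to an action outside $U_p$ gains at most $\varepsilon+t+3\delta-4\delta<0$. Deviating to another action $b\in U_p$ gains exactly
$$\begin{aligned}&(1-t)\,\langle\mu_p^a,H_p(b,\cdot)-H_p(a,\cdot)\rangle+t\,\big(y_p(a)-y_p(b)\big)\langle\tau_p,H_p(b,\cdot)\rangle\\&\qquad+t\,\big[x_p(a)\big(f_p(b)-f_p(a)\big)-\phi_p(b)+\phi_p(a)\big].\end{aligned}$$
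By (3) and (4), this is at most
$$(1-t)\varepsilon+|y_p(a)-y_p(b)|\Big(3t-\frac{(1-t)\delta}2\Big)-\frac{t\Gamma}{2m}.$$
The middle term is nonpositive because $t=\delta/7\le1/7$. By (2), $t\Gamma/(2m)=\varepsilon$. So the gain is negative, and $e'\in\mathrm{CE}(G')$. ∎

**Remark 1.** Given $\delta$, the construction takes a number of arithmetic operations polynomial in the size of the payoff table.

**Remark 2.** If every action that is used has probability at least $\alpha$, then $r^{\rm int}\le r/\alpha$. For such play, swap regret $\varepsilon$ also gives backward error $O((\varepsilon/\alpha)^{1/4})$. Exponents below $1/4$ in Theorem 1 are therefore due entirely to rare actions.

### 4.3 A $3\times2$ game that attains the exponent

*Proof of Theorem 2(b).* Let $0<\theta\le1/10$. Player 1 chooses a row $i\in\{1,-1,0\}$, and player 2 chooses a column $s\in\{1,-1\}$. For $i=\pm1$, define
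$$G_1(i,s)=-\theta is,\qquad G_2(i,s)=is,\qquad G_1(0,s)=s-\theta,\qquad G_2(0,s)=-\theta s,$$
$$e(0,s)=\frac\theta2(1+2\theta s),\qquad e(i,s)=\frac{1-\theta}4+\frac{i\theta}2\,e(0,s).$$

*The interim regret is at most $6\theta^4$.* Since $e(1,s)-e(-1,s)=\theta e(0,s)$, player 2 is indifferent after either recommendation. Given row 0, the mean of $s$ is $2\theta$, so obeying earns $\theta$ and deviating earns at most $2\theta^2$. For $i=\pm1$, we have $e_1(i)\ge1/3$ and $\sum_ss\,e(i,s)=i\theta^3$, so the conditional mean of $s$ has absolute value at most $3\theta^3$. Obeying earns at least $-3\theta^4$, and each deviation earns at most $3\theta^4$.

*There is no $(\theta/20,\theta/20)$-explanation.* Suppose $(G',e')$ is one. All three rows have positive probability under $e'$, and $e'_1(1)\ge1/4$. Let $z_i$ be the mean of $s$ given row $i$ under $e'$.

Closeness to $e$ gives $|z_1|\le4(\theta^3+\theta/20)<\theta/4$. Row 0 does not gain by deviating to row 1, so $z_0-\theta\ge-\theta z_0-\theta/10$. This gives $z_0>\theta/2$, and hence $z_0>z_1$.

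The difference $G'_1(1,s)-G'_1(-1,s)$ is within $\theta/10$ of $-2\theta s$, so it is strictly decreasing in $s$. Its conditional mean is nonnegative given row $1$ and nonpositive given row $-1$. Hence $z_{-1}\ge z_1$.

Now put $c(i)=G'_2(i,1)-G'_2(i,-1)$. Both $c(-1)$ and $c(0)$ are negative. Player 2's incentive constraints are
$$\sum_ie'_1(i)(1+z_i)\,c(i)\ge0,\qquad\sum_ie'_1(i)(1-z_i)\,c(i)\le0 .$$
Multiply the first by $1-z_1$ and the second by $1+z_1$, and subtract. This yields
$$\sum_ie'_1(i)(z_i-z_1)\,c(i)\ge0 .$$
But the term $i=1$ vanishes, the term $i=-1$ is nonpositive, and the term $i=0$ is negative. This is a contradiction.

*Larger action sets and normalization.* Give each additional player one distinguished action, with payoff $0$. Call all remaining actions, of all players, *extra*. A player who takes an extra action receives $-2$. A player who does not take one receives $0$ whenever someone else does. Extra actions are strictly dominated in every game within $\theta/20$, so both conclusions above still hold.

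Now apply $x\mapsto(x+2)/4$ to all payoffs. The resulting normalized game has $r^{\rm int}\le\frac32\theta^4$ and $B\ge\theta/80$. Taking $\theta=(2\varepsilon/3)^{1/4}$ proves the claim. ∎

## 5 Consequences for consistent sets

Consider the payoff shifter model of [19] with the maximum distance. The observer sees distributions $e^1,\dots,e^l$ and shifters $\beta^1,\dots,\beta^l$. We define three sets of games $G$. Each requires normalized games $G^1,\dots,G^l$ with $\|G^k-\beta^k-G\|_\infty\le\delta$ that satisfy, for all $k$, the following condition:

- for $T(\delta,\eta)$, some element of $\mathrm{CE}(G^k)$ is within $\eta$ of $e^k$ in $\|\cdot\|_1$;
- for $R(\delta,\varepsilon)$, $r(G^k,e^k)\le\varepsilon$;
- for $R^{\rm int}(\delta,\varepsilon)$, $r^{\rm int}(G^k,e^k)\le\varepsilon$.

Apart from the normalization, $T(\delta,0)$ is the consistent set of [19]. The set $T(\delta,\eta)$ retains exact equilibrium play and allows measurement error, at the cost of bilinear constraints. The sets $R$ and $R^{\rm int}$ are described by linear programs of size polynomial in $l$ and the payoff table.

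**Corollary 1.** Let $\omega=36nK\varepsilon^{1/(K+1)}$ and $\omega'=14(n^3m^5\varepsilon)^{1/4}$. For any number of observations,
$$T(\delta,\varepsilon/n)\subseteq R(\delta,\varepsilon)\subseteq T(\delta+2\omega,\omega),\qquad R^{\rm int}(\delta,\varepsilon)\subseteq T(\delta+2\omega',\omega').$$
The exponent in $\omega$ cannot be increased, whatever the constant. When $m\ge3$, neither can the exponent in $\omega'$.

*Proof.* In a normalized game, $r$ is $n$-Lipschitz in the distribution, which gives the first inclusion.

For the second, apply Theorem 1 to each $(G^k,e^k)$ to obtain an $(\omega,\omega)$-explanation with game $G'$. The game $(G'+\omega)/(1+2\omega)$ is normalized, has the same equilibria as $G'$, and is within $2\omega$ of $G^k$. The third inclusion follows from Theorem 2 in the same way.

For optimality, take $l=1$, $\delta=0$ and $\beta^1=0$, with the pairs from Theorems 1(b) and 2(b). ∎

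## References

[1] M.-F. Balcan and M. Braverman. Nash equilibria in perturbation-stable games. *Theory of Computing* 13(13), 2017.

[2] A. Barbara, R. Poiani, M. Bernasconi and A. Celli. Optimal rates for feasible payoff set estimation in games. *ICML*, 2026. arXiv:2602.04397.

[3] A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.* 16, 1965.

[4] P. Chebotarev and R. Agaev. Forest matrices around the Laplacian matrix. *Linear Algebra Appl.* 356, 2002. arXiv:math/0508178.

[5] X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM* 56, 2009.

[6] C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.* 39, 2009.

[7] J. Draisma, L. Hoyer and I. Portakal. On the dimensions of correlated equilibrium polytopes of generic games. arXiv:2608.04924, 2026.

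[8] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47, 1974.

[9] S. Hart and D. Schmeidler. Existence of correlated equilibria. *Math. Oper. Res.* 14, 1989.

[10] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[11] M. O. Jackson, T. Rodriguez-Barraquer and X. Tan. Epsilon-equilibria of perturbed games. *Games Econ. Behav.* 75, 2012.

[12] A. Kajii and S. Morris. The robustness of equilibria to incomplete information. *Econometrica* 65, 1997.

[13] G. Li, B. S. Mordukhovich and T. S. Phạm. New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors. *Math. Program.* 153, 2015.

[14] G. J. Mailath, A. Postlewaite and L. Samuelson. Contemporaneous perfect epsilon-equilibria. *Games Econ. Behav.* 53, 2005.

[15] R. B. Myerson. Dual reduction and elementary games. *Games Econ. Behav.* 21, 1997.

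[16] D. Nekipelov, V. Syrgkanis and É. Tardos. Econometrics for learning agents. *EC*, 2015.

[17] A. Rubinstein. The electronic mail game: strategic behavior under "almost common knowledge". *Amer. Econ. Rev.* 79, 1989.

[18] K. Waugh, B. D. Ziebart and J. A. Bagnell. Computational rationalization: the inverse equilibrium problem. *ICML*, 2011.

[19] J. Ziani, V. Chandrasekaran and K. Ligett. Efficiently characterizing games consistent with perturbed equilibrium observations. arXiv:1603.01318, 2016.

## Appendix A: Proof of the lemma on weak correlation

We prove Lemma 3 by the rounding argument of [5, 6]. For $a\in U_p$, define the loss
$$L_p(a)=\max_b\ \langle\bar e_{-p},G_p(b,\cdot)-G_p(a,\cdot)\rangle\le\varepsilon+\|\mu_p^a-\bar e_{-p}\|_1 .$$
Its mean under $e_p$ is at most $\varepsilon+\kappa\le2\delta^2/n$. So the actions with loss above $\delta$ have total probability at most $2\delta/n$.

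For each player, move this probability to a best response against $\bar e_{-p}$, and let $e'$ be the product of the new marginals. Then $\|e'-\bar e\|_1\le4\delta$, and so $\|e'-e\|_1\le5\delta$.

Every action used by $e'$ has loss at most $\delta+4\delta$ against $e'_{-p}$. Add this loss, as a constant, to the payoffs of that action. Every used action becomes a best response, so $e'$ is a Nash equilibrium of a game within $5\delta$ of $G$. ∎

## Appendix B: Proof of the lemma on splitting beliefs

We prove Lemma 4. Let
$$\kappa_p=\|e-e_p\otimes e_{-p}\|_1=\sum_{a\in U_p}e_p(a)\,\|\mu_p^a-e_{-p}\|_1 .$$
Pass from $e$ to $\bar e$ by splitting off one player at a time as an independent factor. Taking marginals does not increase $\|\cdot\|_1$, so splitting off $p$ costs at most $\kappa_p$. The last player costs nothing. Thus $\kappa\le\sum_{p\ne q}\kappa_p$ for every $q$. Choosing $q$ with the largest $\kappa_q$ shows that at least two players $h$ have $\kappa_h\ge\kappa/n$.

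Fix such an $h$, and choose $a^*\in U_h$ with $e_h(a^*)\|\mu_h^{a^*}-e_{-h}\|_1\ge\kappa/(nm)$. Let $\xi$ be the indicator of the set where $\mu_h^{a^*}>e_{-h}$, and put $\ell(a)=\langle\mu_h^a,\xi\rangle\in[0,1]$. Then
$$e_h(a^*)\sum_{a\in U_h}e_h(a)\big(\ell(a^*)-\ell(a)\big)\ge\frac\kappa{2nm}.\tag{5}$$

Consider the gaps between consecutive distinct values of $\ell$. For each gap, let $\gamma$ be its width and $\pi$ the probability of the actions above it. The sum in (5) is at most the sum of $\gamma(1-\pi)$ over the gaps below $\ell(a^*)$, and each of these gaps has $\pi\ge e_h(a^*)$. There are fewer than $m$ gaps, so one of them satisfies $\gamma\pi(1-\pi)\ge\kappa/(2nm^2)$.

Let $C_h$ be the set of actions above this gap, let $\gamma_h$ be its width, and let $\zeta_h$ be $\xi$ minus its midpoint. These have the required properties. ∎
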